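\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\title{Dynamical systems method for finite-rank equations:\\
the number of solutions to the discrepancy equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The method $\dot u=-P(Au-f_\delta)$ is considered, where $A$ has rank $r$ and $PA\ge0$ is selfadjoint with the same null space as $A$. Hoang and Ramm proved that the discrepancy equation has one solution if $AP\ge0$ is also selfadjoint. Without this hypothesis the largest possible number of solutions is shown to be exactly $r(r+3)/2$. For invertible matrices it is the largest odd integer not exceeding $r(r+1)/2$, even if $AP$ is arbitrarily close to being selfadjoint. If oscillations below $e^{-L}$ times the total amplitude of the modes of the residual are ignored, and $L\ge3\ln(2r)$, then the largest number of crossings has order $r\min\{r,L^{2/3}\}$.
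\end{abstract}

\section{Introduction}

Consider the equation
\begin{equation}\label{eq}
Au=f,\qquad f\in R(A),
\end{equation}
in a real Hilbert space $H$, where $A$ is a bounded linear operator of rank $r$, $1\le r<\infty$, with range $R(A)$ and null space $\N(A)$. Only $f_\delta$ is known, $\|f_\delta-f\|\le\delta$. Hoang and Ramm \cite{HR} solve \eqref{eq} by the Dynamical Systems Method (DSM)
\begin{equation}\label{dsm}
\dot u_\delta=-P(Au_\delta-f_\delta),\qquad u_\delta(0)=u_0\perp\N(A).
\end{equation}
Call a bounded operator $P$ \emph{admissible} if $T:=PA=T^*\ge0$ and $\N(T)=\N(A)$. The {\it a priori} stopping rule of \cite{HR} works for every admissible $P$. The {\it a posteriori} rule stops at a solution of
\begin{equation}\label{dp}
\|Au_\delta(t)-f_\delta\|=C\delta,\qquad C>1,
\end{equation}
where $\|Au_0-f_\delta\|>C\delta$ is assumed. Theorem 3 of \cite{HR} shows that \eqref{dp} has exactly one solution under the extra hypothesis $Q:=AP=Q^*\ge0$, and Theorem 5 there is the discrete analog. This hypothesis holds for $P=A^*$ and for $P=(A^*A+aI)^{-1}A^*$. In general it is lost as soon as the equations of a linear system are given weights. We determine how much of the uniqueness statement remains.

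For weighted Landweber iterations one can avoid the difficulty by measuring the residual in the weighted norm \cite{EN}. The humps of $\|e^{-tQ}v\|$ for nonnormal $Q$ are well known, and their height has been studied extensively \cite{MV,TE}. Our question concerns their number. For a real spectrum, the classical bound on zeros of exponential sums \cite{PS} gives $O(r)$ level crossings for a linear functional of the trajectory, and $O(r^2)$ for its norm. The sharpness of the second bound is not automatic, since the exponents are pairwise sums and the coefficients must form a Gram matrix. We know of no earlier superlinear lower bound. A similar gap between linear and quadratic bounds is discussed in \cite{KPT} for $fg+1$ with sparse polynomials $f,g$. Our examples use many squares and do not settle that problem. Prescribed residual histories for GMRES are constructed in \cite{GPS}.

Put $M_r:=r(r+3)/2$, and let $N_r$ be the largest odd integer not exceeding $r(r+1)/2$. We treat separately the case
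\begin{equation}\label{orth}
P=0\quad\text{on }R(A)^\perp,
\end{equation}
which includes all invertible matrices $A$. The new results are as follows.

1) Equation \eqref{dp} can have $M_r$ solutions, and $N_r$ under \eqref{orth}, and no more. The bounds are attained at arbitrarily prescribed times, for every $A$ with simple nonzero singular values (with $R(A)\ne H$ in the case of $M_r$). Under \eqref{orth}, an arbitrarily small departure from $Q=Q^*$ suffices.

2) For a fixed problem and small $\delta$, uniqueness returns under \eqref{orth}. Without \eqref{orth}, suitable noise can produce $M_{r-1}$ solutions for every small $\delta$.

3) At relative accuracy $e^{-L}$, in the sense of Section~\ref{acc}, the largest number of crossings has order $r\min\{r,L^{2/3}\}$ for $L\ge3\ln(2r)$. Thus order $r^{3/2}$ digits are necessary and sufficient to exhibit order $r^2$ solutions.

4) For the iterative scheme with step $h$, the largest number of stopping indices is found exactly if $h\|T\|\le1$. It is unbounded, already for $r=2$, if $1<h\|T\|<2$.

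Section 2 contains the statements and proofs. Two examples are given in Section 3.

\section{Formulation and results}

Fix $C>1$. By \emph{data} we mean $f\in R(A)$, $f_\delta$ and $u_0\perp\N(A)$ such that $\|f-f_\delta\|\le\delta$ and $\|Au_0-f_\delta\|>C\delta$.

Let $P$ be admissible, and let $\phi_1,\dots,\phi_r$ be an orthonormal basis of $\N(A)^\perp$ with $T\phi_i=\lambda_i\phi_i$, $\lambda_i>0$. Then $QA\phi_i=\lambda_iA\phi_i$. Since $R(Q)\subset R(A)$, the space $H$ is the direct sum of $\N(Q)$ and $R(A)$. The residual $v:=Au_\delta-f_\delta$ solves $\dot v=-Qv$, so
\begin{equation}\label{modes}
v(t)=x_0+\sum_{i=1}^re^{-\lambda_it}x_i,\qquad x_0\in\N(Q),\quad x_i\in\R A\phi_i.
\end{equation}
We put $\lambda_0:=0$. Under \eqref{orth}, $x_0$ is the orthogonal projection of $f-f_\delta$ onto $R(A)^\perp$.

We shall use the following classical fact \cite[Part V, Problem 75]{PS}.

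\medskip\noindent
{\bf(Z)} {\it A nonzero function $\sum_kp_k(t)e^{-\mu_kt}$, with real $\mu_k$ and real polynomials $p_k$, has at most $\sum_k(1+\deg p_k)-1$ real zeros, counted with multiplicity.}

\subsection{Auxiliary results}

For a finite set $S\subset\R$, let
$$
c_S(\mu):=\prod_{\nu\in S\setminus\{\mu\}}(\mu-\nu)^{-1},\qquad\mu\in S.
$$
These are the weights of the divided difference on $S$. The vector $c_S$ spans the solutions of the Vandermonde system
\begin{equation}\label{van}
\sum_{\mu\in S}c(\mu)\mu^k=0,\qquad0\le k\le|S|-2.
\end{equation}

\begin{lem}\label{unfold}
Let $0<t_1<\dots<t_m$, where $m=|S|-1$. For $\tau>0$ there are vectors $c^\tau$ such that $\sum_{\mu\in S}c^\tau(\mu)e^{-\tau\mu t}$ vanishes at $t_1,\dots,t_m$, and $c^\tau\to c_S$ as $\tau\to0$.
\end{lem}

\begin{proof}
There are $m$ homogeneous equations in $m+1$ unknowns. Take a solution with $\|c^\tau\|=\|c_S\|$ and $\langle c^\tau,c_S\rangle\ge0$. By Rolle's theorem, each derivative of order $k<m$ of $\sum c^\tau(\mu)e^{-\mu t}$ has a zero in $[0,\tau t_m]$. Hence every limit point of $c^\tau$ solves \eqref{van}, and so equals $c_S$.
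\end{proof}

Call a symmetric matrix $G$ \emph{$\epsilon$-diagonal} if $G_{ii}>0$ and $|G_{ij}|<\epsilon\sqrt{G_{ii}G_{jj}}$ for $i\ne j$. This is an open condition. If the sums $\lambda_i+\lambda_j$, $0\le i\le j\le r$, are distinct and form the set $S$, then every sum $\sum_Sc(\mu)e^{-\mu t}$ can be written uniquely as $\sum_{i,j=0}^rG_{ij}e^{-(\lambda_i+\lambda_j)t}$ with $G$ symmetric. We call $G$ the matrix of $c$.

\begin{lem}\label{res}
For every $\epsilon>0$ there are $\lambda_1,\dots,\lambda_r$ with $|\lambda_j-j|<1/2$ such that the sums $\lambda_i+\lambda_j$, $0\le i\le j\le r$, are distinct, and the block $(G_{ij})_{i,j\ge1}$ of the matrix of $c_S$ is $\epsilon$-diagonal.
\end{lem}

\begin{proof}
One has $G_{ii}=c_{ii}$ and $G_{ij}=c_{ij}/2$ for $i<j$, where
$$
c_{ij}(\lambda)=\prod_{\substack{0\le k\le l\le r\\(k,l)\ne(i,j)}}(\lambda_i+\lambda_j-\lambda_k-\lambda_l)^{-1}.
$$
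We prove the following statement for $p=r,r-1,\dots,1$.

\smallskip\noindent
$(H_p)$ There is $\lambda$, with $|\lambda_j-j|<1/2$ for all $j$ and $\lambda_j=j$ for $j\le p$, at which the denominators of $c_{ij}$, $p\le i\le j$, do not vanish and the block $(G_{ij})_{i,j\ge p}$ is $\epsilon$-diagonal.
\smallskip

For $p=r$ take $\lambda_j=j$. The sum $2\lambda_r$ exceeds all the others, so $G_{rr}>0$.

Assume $(H_{p+1})$, where $p\ge1$. The properties of the block with indices $\ge p+1$ persist under small changes of $\lambda$. Move $\lambda_{p+2},\dots,\lambda_r$ slightly, so that $1,\lambda_{p+2},\dots,\lambda_r$ are linearly independent over the rationals. Two different pairs can now have the same sum only if all their indices are at most $p+1$. Among such pairs, only $(p,p+1)$ has the sum $2p+1$, and only $(p,p)$ and $(p-1,p+1)$ have the sum $2p$.

Replace $\lambda_{p+1}$ by $p+1-s$ and let $s\to0$. The entries $G_{pj}$, $j>p$, have finite limits. Exactly one factor in the denominator of $G_{pp}$ tends to zero, namely $2\lambda_p-\lambda_{p-1}-\lambda_{p+1}=s$. Thus
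$$
G_{pp}=\frac{\gamma+o(1)}{s},\qquad\gamma\ne0.
$$
A small $s$ with the sign of $\gamma$ gives $(H_p)$.

After $(H_1)$ is reached, one more small change of $\lambda$ makes all the sums distinct.
\end{proof}

\begin{lem}\label{gram}
Let the nonzero singular values of $A$ be simple, and let $\phi^0_1,\dots,\phi^0_r$ be the right singular vectors. Every symmetric matrix $\Gamma$ with unit diagonal, sufficiently close to $I$, is the Gram matrix of the vectors $\psi_i:=A\phi_i/\|A\phi_i\|$ for some orthonormal basis $(\phi_i)$ of $\N(A)^\perp$. Moreover, $\phi_i\to\phi_i^0$ as $\Gamma\to I$.
\end{lem}

\begin{proof}
Let $s_i=\|A\phi_i^0\|$ and $\phi_i=e^X\phi^0_i$, where $X$ is skew-symmetric on $\N(A)^\perp$. The differential at $X=0$ of the map $X\mapsto(\langle\psi_i,\psi_j\rangle)_{i<j}$ multiplies $X_{ij}$ by $(s_i^2-s_j^2)/(s_is_j)\ne0$. The inverse function theorem applies.
\end{proof}

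\subsection{Discrepancy principle}

\begin{thm}\label{main}
Let $\delta>0$.
\begin{itemize}
\item[(a)] For any admissible $P$ and any data, equation \eqref{dp} has at most $M_r$ solutions. Under \eqref{orth} it has at most $N_r$ solutions.
\item[(b)] Let the nonzero singular values of $A$ be simple, and let $R(A)\ne H$. Then every set of $M_r$ positive numbers is the solution set of \eqref{dp} for some admissible $P$ and some data.
\item[(c)] Let the nonzero singular values of $A$ be simple, and let $\epsilon_0>0$. Then every set of $N_r$ positive numbers is the solution set of \eqref{dp} for some data and some admissible $P$ satisfying \eqref{orth} and
$$
Q=VQ_0V^{-1},\qquad Q_0=Q_0^*\ge0,\qquad\|V-I\|<\epsilon_0.
$$
\end{itemize}
\end{thm}

\begin{proof}
(a) Let $F(t):=\|v(t)\|^2-C^2\delta^2$, $t\in\R$. Then $F(0)>0$. By \eqref{modes}, $F$ is a combination of at most $M_r+1$ exponentials, and (Z) gives the first bound.

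Under \eqref{orth} the terms $\langle x_0,x_i\rangle$, $i\ge1$, vanish, so $F$ has at most $r(r+1)/2$ real zeros. Also $F(+\infty)=\|x_0\|^2-C^2\delta^2<0$. Hence $v$ is not constant, and $F(-\infty)=+\infty$. The number of real zeros, counted with multiplicity, is therefore odd, and at most $N_r$.

(b) Take $\epsilon$ so small that Lemma~\ref{gram} applies to every $\epsilon$-diagonal $\Gamma$ with unit diagonal. Apply Lemma~\ref{res}, then Lemma~\ref{unfold} with a small $\tau$, and rename $\tau\lambda_i$ as $\lambda_i$. We obtain a function
\begin{equation}\label{F}
F(t)=\sum_{i,j\ge0}G_{ij}e^{-(\lambda_i+\lambda_j)t}
\end{equation}
which vanishes at the prescribed points, with $(G_{ij})_{i,j\ge1}$ being $\epsilon$-diagonal. By (Z), these zeros are simple and there are no others. Since $G_{rr}>0$, $F$ is positive to the left of them. In particular, $F(0)>0$.

By Lemma~\ref{gram} there is a basis $(\phi_i)$ for which the vectors $x_i:=\sqrt{G_{ii}}\,\psi_i$ satisfy $\langle x_i,x_j\rangle=G_{ij}$, $i,j\ge1$. Define $z\in R(A)$ by $\langle z,x_i\rangle=G_{0i}$, $i\ge1$. Then
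$$
F(t)=\Big\|z+\sum_{i=1}^re^{-\lambda_it}x_i\Big\|^2-\rho,\qquad\rho:=\|z\|^2-G_{00}.
$$
Here $\rho>0$, because $F$ changes sign. Multiplying $G$ by a positive number, we may assume that $\rho=(C^2-1)\delta^2$.

Take a unit vector $\psi_0\perp R(A)$ and put $x_0:=z+\delta\psi_0$. Define $P$ by
\begin{equation}\label{P}
PA\phi_i=\lambda_i\phi_i\quad(1\le i\le r),\qquad Px_0=0,
\end{equation}
and by $P=0$ on $\{x_0,\dots,x_r\}^\perp$. This $P$ is admissible. Let
$$
u_0=0,\qquad f_\delta=-(x_0+\dots+x_r),\qquad f=f_\delta+\delta\psi_0\in R(A).
$$
The residual is \eqref{modes}, and $\|v(t)\|^2-C^2\delta^2=F(t)$.

(c) The case $r=1$ is obvious, so let $r\ge2$. Apply Lemma~\ref{res} with $r-1$ in place of $r$. Then $|S|=r(r+1)/2$. We claim that, after a rescaling of $\lambda$, there are $\gamma,\sigma>0$ and an $\epsilon$-diagonal matrix $(G'_{ij})_{i,j=0}^{r-1}$ such that
\begin{equation}\label{cent}
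\sum_{i,j=0}^{r-1}G'_{ij}e^{-(\lambda_i+\lambda_j)t}=\gamma e^{\sigma t}
\end{equation}
at the $N_r$ prescribed points.

Suppose that $|S|$ is even, so $N_r=|S|-1$. As in (b), construct a function \eqref{F} with the prescribed zeros. Adding a large $\gamma$ to $G_{00}$ makes the whole matrix $\epsilon$-diagonal and gives \eqref{cent} with $\sigma=0$. By (Z), the linear map from symmetric matrices to the values of the left side at the prescribed points is onto. A small $\sigma>0$ can therefore be compensated by a small change of the matrix.

Suppose that $|S|$ is odd, so $N_r=|S|$ and $c_S(0)>0$. Let $S'=S\cup\{-\sigma\}$, $\sigma>0$. Then $c_{S'}(-\sigma)<0$, and the restriction of $c_{S'}$ to $S$ has the matrix
$$
G'_{ij}=\frac{G_{ij}}{\lambda_i+\lambda_j+\sigma},
$$
where $G$ is the matrix of $c_S$. The block $i,j\ge1$ is still $\epsilon$-diagonal, since $(\lambda_i+\lambda_j+\sigma)^2\ge(2\lambda_i+\sigma)(2\lambda_j+\sigma)$. As $\sigma\to0$, the entries $G'_{0j}$, $j\ge1$, stay bounded and $G'_{00}\to+\infty$. So $G'$ is $\epsilon$-diagonal for a small $\sigma$. Lemma~\ref{unfold}, applied to $S'$, proves the claim.

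Multiply \eqref{cent} by $C^2\delta^2\gamma^{-1}e^{-\sigma t}$, and rename the positive numbers $\lambda_i+\sigma/2$ as $\lambda_1,\dots,\lambda_r$. Lemma~\ref{gram} gives nonzero vectors $x_i\in\R\psi_i$ such that $\|\sum_{i=1}^re^{-\lambda_it}x_i\|=C\delta$ at the prescribed points. Define $P$ by \eqref{orth} and \eqref{P} with $x_0=0$, and take $u_0=0$, $f=f_\delta=-\sum x_i$. The count in (a) shows that there are no other real solutions, and hence that $\|v(0)\|>C\delta$.

Finally, let $V$ map $A\phi_i^0/\|A\phi^0_i\|$ to $\psi_i$ and be the identity on $R(A)^\perp$. Then $V^{-1}QV$ is selfadjoint and nonnegative, and $V\to I$ as $\epsilon\to0$.
\end{proof}

\subsection{Small noise}

In Theorem~\ref{main} the exact data $f$ depend on $\delta$. Let us now keep them fixed.

\begin{thm}\label{small}
(a) Let $A$, $f$, $u_0$ and an admissible $P$ be fixed, with $Au_0\ne f$. If \eqref{orth} holds and $\delta$ is sufficiently small, then \eqref{dp} has exactly one solution whenever $\|f_\delta-f\|\le\delta$.

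(b) Let $r\ge2$ and $H=\R^{r+2}$. There are $A$ of rank $r$, an admissible $P$, and $f\in R(A)\setminus\{0\}$ such that, for $u_0=0$ and every $\delta>0$, equation \eqref{dp} has at least $M_{r-1}$ solutions for some $f_\delta$ with $\|f_\delta-f\|\le\delta$.
\end{thm}

\begin{proof}
(a) Let $F=\|v\|^2-C^2\delta^2$. For small $\delta$ one has $F(0)>0>F(\infty)$, so a solution exists. Write
$$
w(t):=v(t)-x_0=e^{-tQ}(Au_0-f)+e^{-tQ}\xi,\qquad\xi\in R(A),\quad\|\xi\|\le\delta.
$$
At a solution, $\sqrt{C^2-1}\,\delta\le\|w\|\le C\delta$. The first term never vanishes, so all solutions tend to infinity, uniformly in $f_\delta$, as $\delta\to0$. At these points the second term is $o(\delta)$. As $t\to\infty$, the direction of the first term tends to an eigenvector of $Q$ with a positive eigenvalue. Hence, for small $\delta$, $F'=-2\langle Qw,w\rangle<0$ at every solution, and there is only one.

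(b) Use Theorem~\ref{main}(b) in $\R^r$ with rank $r-1$ and $\delta=1$. It gives $x(t)=x_0+\sum_{i=1}^{r-1}e^{-\lambda_it}x_i$, where $x_0,\dots,x_{r-1}$ are independent and $\|x(t)\|^2-C^2$ changes sign $M_{r-1}$ times for $t>0$. Let $g_1,g_2$ be an orthonormal basis of the complement of $\R^r$ in $H$. Put
$$
\Lambda=\max_{i<r}\lambda_i,\qquad\lambda_r=5\Lambda,\qquad x_r=Cg_1+\tfrac12g_2,\qquad f=-x_r.
$$
Let $A$ map orthonormal vectors $\phi_1,\dots,\phi_r$ to $x_1,\dots,x_r$ and vanish on their orthogonal complement. Define $P$ by \eqref{P} and $Pg_1=0$. For $s>0$ put $\eta=e^{-2\Lambda s}$ and
$$
f_\delta=f-\delta\big(C\sqrt{1-\eta^2}\,g_1+\eta x(-s)-x_r\big).
$$
As $s\to\infty$ the bracket tends to $-g_2/2$, so $\|f_\delta-f\|\le\delta$ for large $s$. Also
$$
v(s+t)=\delta C\sqrt{1-\eta^2}\,g_1+\delta\eta x(t)+(1-\delta)e^{-5\Lambda(s+t)}x_r.
$$
Therefore $(\|v(s+t)\|^2-C^2\delta^2)/(\delta\eta)^2\to\|x(t)\|^2-C^2$ for every $t$. For large $s$ all the sign changes are present.
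\end{proof}

\subsection{Discrepancy known with finite accuracy}\label{acc}

The oscillations in Theorem~\ref{main} may be very small. We now count those of a given size.

The \emph{amplitude} of a vector sum $\sum e^{-\mu_kt}y_k$ with distinct $\mu_k\ge0$ is $\sum\|y_k\|$. Let $B$ be the amplitude of the residual \eqref{modes}. For an invertible matrix $A$, the orthonormality of the $\phi_i$ gives
$$
\|v(0)\|\le B\le\sqrt r\,\|A\|\|A^{-1}\|\,\|v(0)\|.
$$
We say that $v$ \emph{crosses} $[\alpha,\beta]$, $0\le\alpha<\beta$, $k$ times if $\|v\|$ is alternately $\le\alpha$ and $\ge\beta$, in either order, at some points $0\le t_0<\dots<t_k$. Then \eqref{dp} has at least $k$ solutions whenever $\alpha<C\delta<\beta$. Let $Z(r,L)$ be the largest such $k$ over all $A$ of rank $r$, admissible $P$, initial residuals, and intervals with $\beta-\alpha\ge e^{-L}B$. Requiring $\|v(0)\|\ge\beta$ would change $Z$ by at most one, since moving the origin of time forward does not increase $B$.

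\begin{thm}\label{rob}
There are absolute constants $K,K'>0$ such that, for $r\ge1$ and $L\ge3\ln(2r)$,
$$
K'r\min\{r,L^{2/3}\}\le Z(r,L)\le Kr\min\{r,L^{2/3}\}.
$$
The lower bound holds already for invertible $r\times r$ matrices $A$.
\end{thm}

A lower restriction on $L$ is needed: the variation of $\|v\|$ is at most $B$, so $Z(r,L)\le e^L$.

\begin{proof}[Proof of the upper bound]
By (Z), $Z(r,L)\le M_r\le2r^2$. For the other bound we approximate $\|v\|^2$ by a shorter sum. Grouping exponents on a logarithmic scale is familiar from the fast Laplace transform \cite{Ro}. Here we combine two such groupings.

If $\mu>0$, $\nu\ge0$ and $t\ge0$, then
\begin{equation}\label{tay}
\Big|e^{-(\mu+\nu)t}-e^{-\mu t}\sum_{l<p}\frac{(-\nu t)^l}{l!}\Big|\le e^{-\mu t}\frac{(\nu t)^p}{p!}\le\Big(\frac\nu\mu\Big)^p.
\end{equation}
Let $d=\lceil(3L+1)^{1/3}\rceil$, so that $2^{-d^3}<e^{-2L}/2$. Let $r_k$ be the number of the $\lambda_i$ in $I_k:=[2^{kd},2^{(k+1)d})$, $k\in\mathbb Z$. For each $k$ we approximate, with error at most $2^{-d^3}$, all the functions $e^{-(\lambda_i+\lambda_j)t}$ with $\lambda_i\in I_k$ and $0\le\lambda_j\le\lambda_i$.

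Suppose that $r_k+r_{k-1}\ge d^2$. The sums $\lambda_i+\lambda_j$ lie in $[2^{kd},2^{(k+1)d+1})$, which is covered by $4d$ intervals of the form $[\mu,3\mu/2]$. Use \eqref{tay} with $p=d^3$ on each of them. This takes at most $4d^4\le4d^2(r_k+r_{k-1})$ functions $t^le^{-\mu t}$.

Suppose that $r_k+r_{k-1}<d^2$. If $\lambda_j\in I_k\cup I_{k-1}$, keep the exponential as it is. Otherwise $\lambda_j\le2^{-d}\lambda_i$, and we use \eqref{tay} with $\mu=\lambda_i$ and $p=d^2$. This takes at most $2d^2r_k$ functions.

In total we use the constant and at most $8d^2r$ other functions. The absolute values of the coefficients of $\|v\|^2$ sum to at most $B^2$. Hence a combination $\Phi$ of these functions satisfies
$$
\big|\Phi(t)-\|v(t)\|^2\big|<\tfrac12e^{-2L}B^2\le\tfrac12(\beta^2-\alpha^2),\qquad t\ge0.
$$
Each crossing gives a sign change of $\Phi-(\alpha^2+\beta^2)/2$. By (Z), $Z(r,L)\le8d^2r$.
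\end{proof}

\begin{proof}[Proof of the lower bound]
Let $J\ge2$ be even, $n=J^3$ and $m=n/4$. Below, $K_1,K_2,\dots$ are absolute constants greater than $1$. In Steps 1--3 we construct a sum with $O(J^2)$ exponents and $J^4/4$ crossings of relative size $e^{-O(J^3)}$. For a polynomial $p$, let $|p|_1$ be the sum of the absolute values of its coefficients.

\smallskip
\emph{Step 1. Oscillation on one time scale.} The polynomial
$$
\Theta(s)=(2s)^m\cos\big(m\arccos(4s-3)\big)
$$
has degree $n/2$, a zero of order at least $m$ at $0$, and $|\Theta|_1\le K_1^n$. At some points $s_0<\dots<s_m$ of $[1/2,1]$ its signs alternate and $|\Theta|\ge1$. Let $\theta(t)=\Theta(t/\tau)=\sum\theta_kt^k$, where $\tau\in(0,1)$ will be fixed below.

We approximate $\theta$ by means of Hermite's classical contour integral for exponential polynomials. Put
$$
z_l=1+\frac lJ,\qquad\Omega(z)=\prod_{l=1}^J(z-z_l)^{J^2},\qquad E(z)=\sum_k\frac{k!\,\theta_k}{(-n)^k}\,z^{-k-1}.
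$$
Let $q$ be the polynomial part of $\Omega E$. Then $\deg q<n$, $|q|_1\le3^n|\theta|_1$, and $q/\Omega=E+O(z^{-n-1})$ at infinity. Define
$$
w(t)=\sum_{l=1}^J\frac1{2\pi i}\oint_{|z-z_l|=1/(2J)}\frac{q(z)}{\Omega(z)}e^{-nzt}\,dz=\sum_{l=1}^Jp_l(t)e^{-nz_lt}.
$$
The $p_l$ are real polynomials of degree less than $J^2$. Replacing the circles by one large circle shows that $w(t)=\theta(t)+O(t^n)$ at $t=0$.

On the $l$-th circle one has $\operatorname{Re}z\ge1$, $|z|\le3$, and
$$
\prod_{k=1}^J|z-z_k|\ge(2J)^{-J}(l-1)!\,(J-l)!\ge(8e)^{-J},
$$
so $|\Omega(z)|\ge(8e)^{-n}$. Also, the absolute values of the Taylor coefficients of $t\mapsto e^{-n(z-z_l)t}$ sum to $e^{J^2/2}$. Consequently each of the quantities
$$
|\theta|_1,\qquad\sum_l|p_l|_1,\qquad\sup_{t\ge0}e^{nt}|w(t)|,\qquad\max_{t\in\mathbb C,\ |t|\le1}|w(t)|
$$
is at most $K_2^n\tau^{-n/2}$. By Schwarz's lemma, $|w-\theta|\le2K_2^n\tau^{n/2}$ on $[0,\tau]$. Fix $\tau=(8K_2)^{-2}$. This error is then at most $1/4$. Since $w$ has a zero of order at least $m$ at $0$, we also get
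\begin{equation}\label{wb}
\sum_l|p_l|_1\le K_3^n,\qquad|w(t)|\le K_3^n\min\{t^{n/4},e^{-nt}\},\quad t\ge0.
\end{equation}

\emph{Step 2. Oscillation on $J$ time scales.} Fix an absolute constant $\kappa>2$ so large that
$$
K_3^n\sum_{k\ge1}\big(\kappa^{-kn/4}+e^{-n\kappa^k\tau/2}\big)\le\tfrac14\qquad\text{for all }n\ge1.
$$
Put $W(t)=\sum_{k=0}^{J-1}w(\kappa^kt)$. Call the points $\kappa^{-k}\tau s_i\in(0,1)$, $0\le k<J$, $0\le i\le m$, \emph{test points}. By Step 1, $|W(\kappa^{-k}\tau s_i)-\Theta(s_i)|\le1/2$. Thus $|W|\ge1/2$ at the test points, and $W$ changes sign along them at least $Jm=J^4/4$ times.

Collecting the powers of $t$, write
$$
W(t)=\langle p(t),g(t)\rangle,\qquad p(t)=(1,t,\dots,t^{J^2-1}).
$$
Here $g$ is a vector sum with the at most $J^2$ exponents $nz_l\kappa^k$. By \eqref{wb}, its amplitude is at most $J\kappa^nK_3^n\le K_4^n$.

\smallskip
\emph{Step 3. Passing to a norm.} Let $\eta=K_4^{-2n}/4$, $\rho=J^2\eta^{-1/2}$, and
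$$
X(t)=\Big(\rho-\frac{\|p(t)\|^2}{2\rho},\ p(t)+\eta g(t)\Big)\in\R^{1+J^2}.
$$
Then
$$
\|X\|^2-\rho^2=2\eta W+\eta^2\|g\|^2+\frac{\|p\|^4}{4\rho^2}.
$$
On $[0,1]$ each of the last two terms is at most $\eta/4$, and $\|X\|\le2\rho$. At the test points, therefore, $\|X\|-\rho$ has the sign of $W$ and absolute value at least $\eta/(6\rho)\ge2K_5^{-n}$.

The polynomial part $X-(0,\eta g)$ has degree less than $2J^2$, and the norms of its coefficients sum to at most $K_6^n$. We replace it by exponentials. Let $0<\sigma\le1/4$ and $y=1-e^{-\sigma t}$, so that $0\le y\le\sigma$ on $[0,1]$ and
$$
t^k=\sigma^{-k}\big(-\ln(1-y)\big)^k.
$$
By Cauchy's estimate on $|y|=1/2$, the coefficient of $y^i$ here is at most $\sigma^{-k}2^i$. Keep the terms with $i<4J^2$. For $k<2J^2$ this gives a sum with exponents $i\sigma$, $0\le i<4J^2$, of amplitude at most $256^{J^2}\sigma^{-2J^2}$. It differs from $t^k$ on $[0,1]$ by at most $2\cdot16^{J^2}\sigma^{2J^2}$.

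Take $\sigma=K_7^{-J}$ with $K_7$ large, so that $\sigma^{2J^2}=K_7^{-2n}$. We obtain a sum $\tilde X$, with at most $5J^2$ nonnegative exponents and amplitude at most $K_8^n$, such that $\|\tilde X-X\|<K_5^{-n}$ on $[0,1]$. For a small $\zeta>0$ put
$$
Y(t)=e^{-\zeta t}\tilde X(t)-e^{-t/\zeta}\tilde X(0).
$$
This sum has at most $6J^2$ exponents, all positive, its amplitude is at most $2K_8^n$, and $Y(0)=0$. It crosses $[\rho-K_5^{-n},\rho+K_5^{-n}]$ at least $J^4/4$ times, with strict inequalities at the test points.

\smallskip
\emph{Step 4. Repetition.} Assume that
\begin{equation}\label{J}
6J^2\le r,\qquad J^3\ln(K_5K_8)\le2L/3.
\end{equation}
Let $\ell=\lfloor r/(6J^2)\rfloor$ and $v(t)=\sum_{k=1}^\ell Y(\Lambda^kt)$. Since $Y(0)=Y(\infty)=0$, one has $v(\Lambda^{-k}t)\to Y(t)$ as $\Lambda\to\infty$, for $t>0$ and $1\le k\le\ell$. For large $\Lambda$, then, $v$ has at least $\ell J^4/4\ge rJ^2/48$ crossings.

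Adding zero terms, write $v=\sum_{i=1}^re^{-\lambda_it}x_i$ with $\lambda_i>0$ and $x_i\in\R^r$. An arbitrarily small change makes the $x_i$ independent and preserves the crossings. Let $A$ have the columns $x_i$, and take
$$
P=\operatorname{diag}(\lambda_i)A^{-1},\qquad u_0=0,\qquad f_\delta=-\sum x_i.
$$
Then $P$ is admissible, the residual is $v$, and $B\le2rK_8^n\le e^{L/3}K_8^n$. By \eqref{J}, $e^{-L}B\le K_5^{-n}$. Hence $Z(r,L)\ge rJ^2/48$, and the largest even $J$ satisfying \eqref{J} gives the asserted bound.

If $J=2$ violates \eqref{J}, then $\min\{r,L^{2/3}\}$ is bounded by an absolute constant, and it suffices to find $r/2$ crossings. For $r\ge2$, repeat Step 4 with $Y=e^{-t}-e^{-2t}$, $\ell=\lfloor r/2\rfloor$ and the interval $[1/20,1/5]$. There are $2\ell$ crossings, and $e^{-L}B\le(2r)^{-2}\le1/16$. For $r=1$, use $v=e^{-t}$ and $[1/4,3/4]$.
\end{proof}

\subsection{An iterative scheme}

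The discrete method of \cite{HR} is
$$
u_{n+1}=u_n-hP(Au_n-f_\delta),\qquad0<h\|T\|<2.
$$
Put $v_n=Au_n-f_\delta$, and call $n\ge1$ a \emph{stopping index} if $\|v_n\|\le C\delta<\|v_{n-1}\|$.

\begin{thm}\label{iter}
(a) If $P$ is admissible and $h\|T\|\le1$, there are at most $\lceil M_r/2\rceil$ stopping indices, and at most $(N_r+1)/2$ under \eqref{orth}. For $A$ as in Theorem~\ref{main}(b) and (c), respectively, every set of that many positive integers, no two of them consecutive, is the set of stopping indices for some such $P$ and some data.

(b) For each value of $h\|T\|$ in $(1,2)$, the number of stopping indices is unbounded over invertible $2\times2$ matrices $A$, admissible $P$, and data.
\end{thm}

\begin{proof}
(a) One has $v_n=x_0+\sum q_i^nx_i$, where $q_i=1-h\lambda_i\in[0,1)$. Suppose that there are $k$ stopping indices. Raise the level $C\delta$ slightly, so that the $2k$ defining inequalities become strict, and replace any zero $q_i$ by a small positive number. Then $\|x_0+\sum q_i^tx_i\|$ passes through the new level at least $2k-1$ times. By (Z), $2k-1\le M_r$, and $2k-1\le r(r+1)/2$ under \eqref{orth}. These are the stated bounds.

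Given $n_1<\dots<n_k$, apply Theorem~\ref{main} to the first $M_r$, respectively $N_r$, of the points $n_1-\frac12,\,n_1+\frac12,\dots,n_k-\frac12,\,n_k+\frac12$. In \eqref{P} replace $\lambda_i$ by $(1-e^{-\lambda_i})/h$. Then $h\|T\|<1$ and $v_n=v(n)$. Since the zeros are simple, the stopping indices are exactly $n_1,\dots,n_k$.

(b) Let $0<q<1$ and $hT=\operatorname{diag}(1-q,1+q)$. Let $A$ have columns $x_1,x_2$ with $x_1-x_2=(\delta,0)$ and $x_1+x_2=(0,b)$, $b>C\delta$. Take $P=TA^{-1}$, $u_0=0$ and $f=f_\delta=-x_1-x_2$. Then $\|v_n\|$ equals $q^n\delta$ for odd $n$ and $q^nb$ for even $n$. Every odd $n$ with $q^{n-1}b>C\delta$ is a stopping index, and $b$ may be arbitrarily large.
\end{proof}

\section{Examples}

\subsection{Five solutions in rank two}

Let $\lambda_1=2$, $\lambda_2=3$, $z=e^{-t}$, and
$$
F(t)=(1+20z)\prod_{k=2}^6(kz-1)=(120z^3-84z^2)^2+3500z^4-2520z^3+245z^2-1.
$$
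This is a quadratic polynomial in $e^{-2t}$ and $e^{-3t}$ with a positive definite quadratic part. Take $x_1,x_2\in\R^3$ whose Gram matrix is the matrix of this part, and let $A$ have the columns $x_1,x_2,0$. The construction in the proof of Theorem~\ref{main}(b) gives an equation \eqref{dp} with the $M_2=5$ solutions $\ln2,\dots,\ln6$.

\subsection{The scheme of Hoang and Ramm with weights close to one}

The computations in \cite{HR} use $h=1$ and $P=(A^*A+aI)^{-1}A^*$, $a>0$. Applying this scheme to the scaled system $DAu=Df_\delta$, with $D$ diagonal, means taking
$$
P=(A^*D^2A+aI)^{-1}A^*D^2.
$$
Take the vectors $\psi_i\in\R^r$ and the exponents $\lambda_i$ which Theorem~\ref{main}(c) supplies in the proof of Theorem~\ref{iter}(a). The $\psi_i$ are almost orthonormal. By the singular value decomposition, after an orthogonal change of coordinates they are the columns of $D^{-1}U$, where $U$ is orthogonal and $D$ is diagonal and as close to $I$ as we wish. Put
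$$
A=D^{-1}U\operatorname{diag}(s_i),\qquad s_i^2=a(e^{\lambda_i}-1).
$$
Then $I-PA=\operatorname{diag}(e^{-\lambda_i})$, and the same data give the same residuals. Thus weights arbitrarily close to $1$ can produce $(N_r+1)/2\sim r^2/4$ stopping indices for the unweighted residual. For $D=I$ there is exactly one.

\section{Concluding remark}

The hypothesis $Q=Q^*$ in the uniqueness statements of \cite{HR} cannot be replaced by closeness to a selfadjoint operator, with a tolerance independent of the spectrum. This does not affect convergence: if $u_\delta(t)\perp\N(A)$, every solution of \eqref{dp} has error at most $(C+1)\delta/s$, where $s$ is the least nonzero singular value of $A$.

Theorem~\ref{main} also counts humps. Let $Q$ be a real diagonalizable $r\times r$ matrix with positive eigenvalues, and let $v\ne0$. The derivative of $\|e^{-tQ}v\|^2$ is negative near $\pm\infty$ and, by (Z), has fewer than $r(r+1)/2$ zeros. So $\|e^{-tQ}v\|$ has at most $(N_r-1)/2$ local maxima in $t>0$. By Theorem~\ref{main}(c), this number is attained with eigenvectors arbitrarily close to an orthonormal basis.

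\end{document}
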